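\documentclass[prl]{revtex4}
\usepackage{amsmath,amssymb}
\begin{document}
\title{Storage capacity lost to localization in sparse autoassociative networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Localized retrieval has been reported to lower the storage capacity of an autoassociative network by a factor of 2 to 3. We ask whether a better choice of transfer function or of connectivity can avoid this loss, and prove that for sparse patterns it cannot. The setting is a large torus with uniform inhibition, covariance learning of binary patterns, and symmetric random connections whose probability decreases smoothly and strictly with distance. We let the number of units diverge and then the sparsity $a$ vanish, and we require retrieval with a vanishing fraction of errors. Optimized over monotone transfer functions, the capacity for localized retrieval falls below the unconstrained value $1/[2a\ln(1/a)]$ by a factor which lies between 2 and 4 on a ring, between about 3.7 and 4 on a sheet, and equals 4 in three or more dimensions. For Gaussian connectivity the factor is about 2.91 on a ring and exactly 4 on a sheet, and no units do better than binary ones. The proofs concern the microscopic network and assume no mean-field closure.
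\end{abstract}

\maketitle

A recurrent network with Hebbian synapses can store a number of memories proportional to the number $C$ of inputs to each unit \cite{Rol98}. When a small fraction $a$ of the units is active in each memory, the classical estimate is $C/[2a\ln(1/a)]$ \cite{Tso88}. It refers to retrieval by the whole network. In the neocortex, where connections are mostly local \cite{Bra91}, one also wants to know how many memories can be retrieved by a patch of tissue while its surroundings stay silent.

Roudi and Treves \cite{Rou04,Rou05} showed that short-range connectivity produces such localized retrieval states. Solving signal-to-noise equations numerically, for threshold-linear units on a ring with Gaussian connectivity and $a=0.2$, they found a loss of capacity by a factor of 2 to 3. They distinguished two causes, the reverberation of noise through loops and the non-uniform profile. Koroutchev and Korutcheva \cite{Kor06a}, using replicas and a few Fourier modes, found for binary units a drop in proportion to the size of the bump, and they later designed a network to reduce it \cite{Kor06b}. These calculations are not rigorous, and each concerns particular units and connections. Here we ask how much of the loss is unavoidable. We first prove that in the sparse limit the capacity is controlled by the ratio of the squared signal at the edge of the active region to the largest variance of the crosstalk. We then maximize this ratio over transfer functions and connectivities. The least possible loss always lies between 2 and 4, and from three dimensions on it does not depend on the connectivity at all.

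Consider $N$ units at the sites $r_i$ of a cubic lattice, with $n$ sites per unit volume, on a $d$-dimensional torus $\Omega$ of side $2L$. Let $K$ be an even Lipschitz probability density on $\Omega$. The connections $c_{ij}=c_{ji}\in\{0,1\}$ are independent for $i<j$, with mean $\gamma K(r_i-r_j)$, and $c_{ii}=0$. The constant $0<\gamma<1/\max K$ is fixed, and $C=\gamma n$. The pattern entries $\eta_i^\mu$ are independent, equal to 1 with probability $a$ and to 0 otherwise. With $\xi_i^\mu=\eta_i^\mu-a$, the weights and the load are
\begin{equation}
J_{ij}=\frac{c_{ij}}{Ca}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu,\qquad
\frac pC=\frac{\kappa}{2a\Lambda},\qquad \Lambda=\ln\frac1a .
\end{equation}
Thus $\kappa$ measures the load in units of the classical capacity. We normalize sums by $M=an$:
\[
\langle x,y\rangle=\frac1M\sum_ix_iy_i,\qquad \|x\|^2=\langle x,x\rangle,\qquad \|x\|_1=\frac1M\sum_i|x_i| .
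\]
The \emph{size} $|E|$ of a set of units is its cardinality divided by $M$, and we ignore rounding to integers. We write $x_E$ for $x$ set to zero outside $E$, and $|x|$ for the Euclidean norm. A steady state satisfies
\begin{equation}
v_i=F(h_i-\theta),\qquad h=Jv,\qquad \|v\|_1=1, \label{steady}
\end{equation}
where the uniform threshold $\theta$ is whatever inhibition must supply to fix the total activity. The normalizations of $J$ and $v$ differ from those of \cite{Rou05} by a rescaling of $F$.

The transfer function $F\ge0$ is any nondecreasing function, and at a jump all intermediate values are allowed. We call $F$ \emph{regular} if it vanishes for $x<0$, is positive for $x>0$, is continuous and at most $G(1+x)$ on $[0,\infty)$ for some $G$, and has $\sup F>1/|\Omega|$. Threshold-linear units are regular, and so are binary and saturating units with a high enough maximal rate.

Let $P$ be the set of units with $\eta_i^1=1$, and $O$ its complement. The \emph{error} of a state within radius $R$ is
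\begin{equation}
\inf_D\ \frac1M\sum_{i\in O\ {\rm or}\ r_i\notin D}(v_i+v_i^2),
\end{equation}
where $D$ runs over closed balls of radius $R$. For $R=\infty$ there is no spatial constraint. An event occurs \emph{typically} if, for every sufficiently small $a$, its probability tends to 1 as $N\to\infty$. We say that $F$ \emph{retrieves} within radius $R$ if there is a $B$ such that, for every $\delta>0$, there is typically a steady state with $\|v\|\le B$ and error at most $\delta$. Retrieval \emph{fails} if for every $B$ there is a $\delta>0$ such that typically there is no such state. The bound $B$ excludes states that are infinitely sparser than the pattern. Tolerating a small fraction of errors, and controlling them by union bounds, goes back to Newman \cite{New88}.

A \emph{profile} is a function $u\ge0$ in $L^2$, with $\int u=1$, which is ordered like its local overlap $m=K*u$. This means that, outside a null set, $m(r)<m(r')$ implies $u(r)\le u(r')$. We set
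\begin{equation}
\theta[u]=\min_{{\rm supp}\,u}m,\qquad
\kappa[u]=\frac{\theta[u]^2}{\max K*u^2}. \label{ratio}
\end{equation}
For a regular $F$, every solution of the zero-load equation
\begin{equation}
u=F(K*u-\theta),\qquad \int u=1, \label{prof}
\end{equation}
is a profile. For such a solution, $\bar u$ denotes $F(m-\theta)$ with the upper value taken at the jump. Let $\Phi(v)=\sup_x[xv-\int_0^xF]$, a convex function with subdifferential $F^{-1}$. The microscopic and zero-load energies, both restricted to unit total activity, are
\begin{equation}
H(v)=\langle\Phi(v),1\rangle-\tfrac12\langle v,Jv\rangle,\qquad
{\cal E}(u)=\int\Phi(u)-\tfrac12\int u\,(K*u).
\end{equation}
Our general result has two parts, valid for any $R\le\infty$.

\emph{(A1) If $\kappa$ exceeds the supremum of $\kappa[u]$ over the profiles supported in a ball of radius $R$, retrieval within radius $R$ fails simultaneously for all $F$, even for those chosen after seeing the weights. For one given regular $F$, it is enough that $\kappa$ exceed the supremum over those profiles which also solve Eq.~(\ref{prof}).}

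\emph{(A2) Let $F$ be regular. Suppose that for every minimizer $u$ of ${\cal E}$, and every $\theta$ with which it solves Eq.~(\ref{prof}), the set $\{m\ge\theta\}$ lies in a ball of radius $R$ and $\theta>(\kappa\max K*\bar u^2)^{1/2}$. Then $F$ retrieves within radius $R$, in a state which is a local minimum of $H$.}

The meaning of Eq.~(\ref{ratio}) is simple. The crosstalk at $r$ has variance $\kappa(K*u^2)(r)/2\Lambda$. The threshold must keep the fraction of wrongly active units below $a$ where this variance is largest, which requires $\theta^2>\kappa\max K*u^2$. The same threshold must let the units at the edge fire. The difficulty is that the steady state depends on the crosstalk, so we need estimates that hold for all states at once.

Write $J=S+W$, where $S$ is the term $\mu=1$. The matrix $c_{ij}-\gamma K(r_i-r_j)$ has operator norm $o(N)$ in probability, because the expected trace of its fourth power is $O(N^3)$. Hence, uniformly over $v\ge0$ with $\|v\|_1=1$,
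\begin{equation}
(Sv)_i=\eta_i^1m_v(r_i)+O(a)+\zeta_i,\qquad
m_v(r)=\frac1M\sum_{j\in P}K(r-r_j)v_j, \label{signal}
\end{equation}
where $\|\zeta\|/\|v\|\to0$ as $N\to\infty$. The measure $M^{-1}\sum_{i\in P}\delta_{r_i}$ tends to Lebesgue measure.

Our first estimate on $W$ says that crosstalk is weak between sparse vectors. Put $\|x\|_{(s)}=\|x\|+\|x_O\|_1/\sqrt s$. \emph{There is a constant $A=A(\kappa,\gamma)$ such that for each $0<s\le2^{-10}$, typically,}
\begin{equation}
|\langle x,Wy\rangle|\le A\sqrt s\,\|x\|_{(s)}\|y\|_{(s)}\qquad\hbox{\emph{for all} }x,y. \label{weak}
\end{equation}

To prove it, condition on $P$ and on the connections. Let $\psi(\lambda)=\ln{\mathbb E}e^{\lambda\xi}$. We have $\psi\le a(e^\lambda-1-\lambda)$ and $\psi\le|\lambda|$. The first bound gives $\psi\le a\lambda^2$ for $|\lambda|\le1$. Using the first for $|\lambda|\le\Lambda/2$ and the second otherwise gives $\psi\le2\lambda^2/\Lambda$ for all $\lambda$. For $|x|\le1$, the variable $z_j=\sum_ic_{ij}x_i\xi_i$ therefore satisfies
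\[
{\mathbb E}z_j^2\le a,\qquad {\mathbb E}e^{\Lambda z_j^2/16}\le\sqrt2 .
\]
For $|x|,|y|\le1$, the quantity $\gamma M\,x^TWy$ is a sum of $p-1$ independent copies of $Q=\sum c_{ij}x_iy_j\xi_i\xi_j$. The decoupling inequality (\cite{Ver18}, Theorem 6.1.1) applies to any diagonal-free quadratic form in independent centered variables. It bounds ${\mathbb E}e^{tQ}$ by the same expectation with $t$ replaced by $4t$ and the $\xi_j$ by independent copies. Averaging over these copies, and using Jensen's inequality with weights $y_j^2$, we get
\[
{\mathbb E}e^{tQ}\le\max_{j:\,y_j\ne0}{\mathbb E}\exp\left[\psi(4ty_jz_j)/y_j^2\right].
\]
Let $0<t\le\Lambda/32$. The exponent is at most $32t^2z_j^2/\Lambda\le\Lambda z_j^2/32$, so that
\begin{equation}
{\mathbb E}e^{tQ}\le e^{180t^2/\Lambda^2}. \label{crude}
\end{equation}
A much better bound holds when $y$ is \emph{flat}, meaning $\max|y_j|\le(\tau N)^{-1/2}$ for a $\tau>0$ independent of $N$. The exponent is then at most $\beta z_j^2$, with $\beta=16at^2$, unless $|z_j|>\sqrt{\tau N}/4t$. That event contributes $o(1)$ as $N\to\infty$. Comparing power series,
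\[
{\mathbb E}e^{\beta z_j^2}\le1+\beta a+\sqrt2\,(16\beta/\Lambda)^2\le1+7\beta a .
\]
Hence ${\mathbb E}e^{tQ}\le e^{120a^2t^2}$ for large $N$. With $t=\sqrt s\,\Lambda$, Chernoff's bound gives, for flat $y$,
\begin{equation}
{\mathbb P}\left\{x^TWy>(60\kappa+3/\gamma)\sqrt s\right\}\le e^{-3sM\Lambda}. \label{chern}
\end{equation}

There are at most $e^{2sM\Lambda+O(M)}$ sets $E$ of size $2s$. On each $P\cup E$ take $1/4$-nets of the unit ball and of its flat part, each in the norm of which it is the unit ball. They have $e^{O(M)}$ points. The constants in $O(M)$ do not depend on $a$, so Eq.~(\ref{chern}) beats the union bound for small $a$. Thus, typically, $|x^TWy|\le2(60\kappa+3/\gamma)\sqrt s$ for all $x$ and all flat $y$ in the unit ball of any $P\cup E$.

Next, Eq.~(\ref{crude}) with a small $t$ gives ${\mathbb P}\{x^TWy>\sqrt s\}\le e^{-cN}$ for arbitrary $|x|,|y|\le1$, with $c=c(a,s)>0$. The sets of $\tau N$ units and their nets number $e^{O(\tau\ln(1/\tau))N}$. Choosing $\tau$ small, we find that $W$ has norm at most $2\sqrt s$ on every such set. A unit vector $x$ on $P\cup E$ is the sum of a flat part $x'$ and a part $x''$ with at most $\tau N$ entries, and
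\[
x^TWx=x^TWx'+x''^TWx'+x''^TWx'' .
\]
So $W$ has norm at most $A\sqrt s$ on every $P\cup E$ with $|E|\le2s$. Finally, as in \cite{Can06}, sort the entries of an arbitrary $x_O$ by decreasing modulus, cut them into blocks of size $s$, and add $x_P$ to the first block. Each later block has norm at most $1/\sqrt s$ times the $\|\cdot\|_1$ norm of the preceding block of $x_O$. The norms of the blocks thus add up to at most $\|x\|_{(s)}$, and Eq.~(\ref{weak}) follows.

We shall use two consequences. Taking $x=(Wy)_{P\cup E}$ with $|E|\le s$ gives the first, and the first implies the second:
\begin{eqnarray}
&&\|(Wy)_{P\cup E}\|\le2A\sqrt s\,\|y\|_{(s)}, \label{rows}\\
&&\|y\|_{(s)}\le\epsilon/3A\ \Longrightarrow\ \big|\{i:|(Wy)_i|>\epsilon\}\big|<s. \label{few}
\end{eqnarray}

Our second estimate locates the level which the crosstalk exceeds on about $M$ units. For $x$ supported on $P$, let
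\[
\rho(x)^2=\kappa\max_r\frac1M\sum_jK(r-r_j)x_j^2 .
\]
\emph{Given $\epsilon,s,B>0$, typically every such $x$ with $\|x\|\le B$ satisfies}
\begin{eqnarray}
\big|\{i\in O:(Wx)_i>\rho(x)-\epsilon\}\big|&\ge&1, \label{lower}\\
\big|\{i\in O:(Wx)_i>\rho(x)+\epsilon\}\big|&<&s\qquad\hbox{\emph{if also} }\max|x_j|\le B. \label{upper}
\end{eqnarray}

Condition now also on the matrix $\Xi=(\xi_j^\mu)_{\mu\ge2,\,j\in P}$. For fixed $x$, the fields $(Wx)_i$ with $i\in O$ are independent. Each has the form $\sum_\mu\xi_i^\mu b^\mu$, where $b=\Xi y/\gamma M$ and $y_j=c_{ij}x_j$. By the Bai--Yin theorem \cite{Bai93}, the extreme singular values of a $p\times q$ matrix with independent, identically distributed, bounded, standardized entries are $\sqrt p\,(1\pm\sqrt{q/p}+o(1))$ when $q/p$ tends to a limit in $(0,1)$. Here $q/p=O(a^2\Lambda)$. Uniformly in $x$, the variance of the field is therefore
\[
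a(1-a)|b|^2\simeq\frac{\rho_i^2}{2\Lambda},\qquad
\rho_i^2=\frac{\kappa}{\gamma M}\sum_jc_{ij}x_j^2\le\frac{\kappa B^2}{\gamma},
\]
where $\simeq$ allows a factor tending to 1 as $a\to0$.

By Hoeffding's inequality, all rows of $\Xi$ have squared length at most $\frac32aM|P|$, and all their scalar products are $o(N)$. Any $a^{-5}$ rows thus form a matrix of squared norm at most $2aM|P|$. It follows that the $a^{-5}$ entries of $b$ of largest modulus have squared norm $O(a)\rho_i^2$, a vanishing fraction of $|b|^2$. By Hoeffding's inequality again, they contribute more than $\epsilon/8$ in modulus to the field with probability at most $2e^{-c/a}$. The other entries are at most $a^{5/2}|b|$ in modulus. By the Berry--Esseen theorem, the distribution function of their contribution is within $O(a^2)$ of a centered Gaussian of variance $\simeq\rho_i^2/2\Lambda$. Writing $\rho=\rho(x)$, we obtain an exponent $\chi>0$, independent of $a$ and $x$, such that
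\begin{eqnarray*}
{\mathbb P}\{(Wx)_i>\rho-\epsilon/2\}&\ge&a^{1-\chi}\qquad\hbox{if }\rho_i\ge\rho-\epsilon/4,\\
{\mathbb P}\{(Wx)_i>\rho+\epsilon/2\}&\le&a^{1+\chi}\qquad\hbox{if }\rho_i\le\rho+\epsilon/4 .
\end{eqnarray*}

To count the units in the first case, divide $\Omega$ into a fixed number of small cubes. By Hoeffding's inequality, the mean of $c_{ij}/\gamma$ over the units $i\in O$ of a cube is close to $K(r-r_j)$, for all $j$ and all $r$ in that cube. In some cube the mean of $\rho_i^2$ is then at least $\rho^2-\epsilon^2/32$. Since $\rho_i$ is bounded, at least $cN$ units of $O$ have $\rho_i\ge\rho-\epsilon/4$, with $c>0$ independent of $a$ and $x$. The probability that fewer than $2M$ fields exceed $\rho-\epsilon/2$ is at most $\exp(-c'a^{-\chi}M)$.

If $\max|x_j|\le B$, the operator norm bound used for Eq.~(\ref{signal}), applied to the vector $(x_j^2)$, shows that all but $o(M)$ units have $\rho_i\le\rho+\epsilon/4$. The probability that $sM/3$ of their fields exceed $\rho+\epsilon/2$ is at most $(3e|\Omega|a^\chi/s)^{sM/3}$. For small $a$, both probabilities beat a union bound over a net of the relevant vectors $x$ with fixed mesh, which has $e^{O(M)}$ points. With a fine enough mesh, passing from a net point to a neighboring $x$ changes $\rho$ by at most $\epsilon/4$. By Eq.~(\ref{few}) it changes the fields by at most $\epsilon/4$ outside a set of size $s/3$; we may assume that $s$ is small. This proves Eqs.~(\ref{lower}) and (\ref{upper}).

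Both parts of (A) will be proved by contradiction, along a sequence of networks. At stage $k$ we set $\delta=1/k$ and $s=\delta^{3/2}$. If the desired conclusion is not typical, we can choose $a<1/k$, then $N$, and then a realization which violates the conclusion but obeys any finite list of typical estimates. We require Eq.~(\ref{weak}), Eqs.~(\ref{lower}) and (\ref{upper}) with $\epsilon=1/k$ and $B=k$, and Eq.~(\ref{signal}) with $\|\zeta\|\le s\|v\|$. We also require the spatial distribution of $P$ to converge. We pass to subsequences freely.

Along such a sequence, take vectors $v\ge0$ with $\|v\|_1=1$, $\|v_O\|_1\le\delta$ and $\|v\|$ bounded. By Eqs.~(\ref{signal}) and (\ref{rows}),
\begin{equation}
\frac1M\sum_{i\in P}[h_i-m_v(r_i)]^2\to0 . \label{field}
\end{equation}
The measures $M^{-1}\sum_{i\in P}\delta_{(r_i,h_i,v_i)}$ have bounded second moments, and converge to a measure $\nu$ whose first marginal is Lebesgue. Let $u(r)$ be the conditional mean of $v$ given $r$. Then $u\in L^2$, $\int u=1$, $m_v\to m=K*u$ uniformly, and $h=m(r)$ on the support of $\nu$. By Fatou's lemma and Jensen's inequality,
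\begin{equation}
\rho_\infty^2:=\lim\rho(v_P)^2\ge\kappa\max K*u^2. \label{fatou}
\end{equation}

Suppose in addition that $v_i=F(h_i-\theta)$ on $P$, with a fixed regular $F$. Then $\theta$ stays bounded. Indeed, if $\theta\to-\infty$, the activity on $P$ would exceed 1. If $\theta>\max K+1$, every unit of $P$ would have $v_i\le G[h_i-m_v(r_i)]^2$, and the activity on $P$ would vanish. So $\theta$ converges, $v=F(m(r)-\theta)$ on the support of $\nu$, and $u$ solves Eq.~(\ref{prof}).

For (A1), let the $v$ be steady states with $\|v\|\le B$ and error at most $\delta$. Then $u$ is supported in a ball of radius $R$. No two units have $h_i<h_j$ and $v_i>v_j$. This is an open condition, so no two points in the support of $\nu$ satisfy it, and $u$ is a profile. Now $\|v_O\|_{(s)}\le\delta^{1/2}+\delta^{1/4}\to0$. For any fixed $\epsilon$, Eqs.~(\ref{signal}), (\ref{few}) and (\ref{lower}) give a subset of $O$ of size at least $1/2$ on which $h_i>\rho_\infty-\epsilon$. One of its units has $v_i\le2\delta$. By monotonicity, so has every unit with field below $\rho_\infty-\epsilon$. Hence $u=0$ where $m<\rho_\infty$, that is, $\theta[u]\ge\rho_\infty$. Equation~(\ref{fatou}) gives $\kappa\le\kappa[u]$, a contradiction.

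For (A2), let $v$ minimize $H$ under the extra constraint $\|v_O\|_1\le\delta$. It suffices to show that along the sequence $\|v\|$ is bounded by a constant depending only on $F$, $K$ and $\Omega$, the error tends to zero, and the extra constraint eventually holds strictly.

Any function of finite energy ${\cal E}$ can be mollified and mixed with the constant $1/|\Omega|$. By convexity this raises ${\cal E}$ arbitrarily little, and it gives a continuous function with values in a compact subset of $(0,\sup F)$. Sampling this function on $P$ and normalizing, we get $\limsup H(v)\le\inf{\cal E}$ from Eqs.~(\ref{signal}) and (\ref{weak}). On the other hand,
\[
\Phi(v)\ge\frac{v^2}{2G}-v,\qquad \langle v,Jv\rangle\le\max K+o(1)(1+\|v\|^2).
\]
This bounds $\|v\|$. Since $\Phi\ge0$ is convex and lower semicontinuous, ${\cal E}(u)\le\liminf H(v)$. So $u$ minimizes ${\cal E}$.

By first-order optimality, $v$ also minimizes the convex function $w\mapsto\langle\Phi(w),1\rangle-\langle h,w\rangle$ under the same two linear constraints. Some feasible vector has all its entries in $(0,\sup F)$, so Lagrange multipliers exist (\cite{Roc70}, Theorem 28.2):
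\[
v_i=F(h_i-\theta)\ \hbox{ on }P,\qquad v_i=F(h_i-\theta-\lambda)\ \hbox{ on }O .
\]
Here $\lambda\ge0$, and $\lambda=0$ if the extra constraint holds strictly. The hypothesis of (A2) applies to $u$ and the limit of $\theta$, so eventually $\theta>0$ and $v_i\le G(1+|h_i|)$ for all $i$. Let $x$ be $v_P$ truncated at $G(1+\max K)$. Equation~(\ref{field}) gives $\|v_P-x\|\to0$. Since $v\le\bar u(r)$ on the support of $\nu$, the hypothesis gives a fixed $\epsilon>0$ such that eventually $\theta>\rho(x)+3\epsilon$.

For any $E\subset O$ of size at most $3s$, Eqs.~(\ref{signal}) and (\ref{rows}) give $\|h_E\|=O(\sqrt s)$. Therefore
\begin{equation}
\|v_E\|=O(\sqrt s),\qquad \|v_E\|_1=O(s). \label{small}
\end{equation}
Take for $E$ the set of size $s$ where $v_O$ is largest. The other entries of $v_O$ are at most $\delta/s$, so their squared norm is at most $\delta^2/s=\sqrt\delta$. Thus $\|v_O\|\to0$ and $\|v-x\|_{(s)}\to0$. Now write $h=Wx+W(v-x)+Sv$, and apply Eqs.~(\ref{upper}), (\ref{few}) and (\ref{signal}) to the three terms. All units of $O$ outside a set of size $3s$ have $h_i\le\rho(x)+3\epsilon<\theta$, and are silent. By Eq.~(\ref{small}),
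\[
\|v_O\|_1=O(\delta^{3/2})<\delta .
\]
So $\lambda=0$, and $v$ is a steady state and a local minimum of $H$. Its error tends to zero, because $x$ is bounded and $\nu$ carries no activity outside a ball of radius $R$ containing $\{m\ge\theta\}$. This completes the proof of (A).

Without a spatial constraint the optimal capacity is exactly $\kappa=1$, for every $K$. The Cauchy--Schwarz inequality gives $\kappa[u]\le1$. Conversely, take binary units with up state $U=(1+\epsilon)/|\Omega|$. Every solution of Eq.~(\ref{prof}) has $\int(U-u)=\epsilon$, hence $\theta\ge\min m\ge U-\epsilon\max K$. So (A2) applies to any $\kappa<1$ when $\epsilon$ is small. The effect of an edge is just as easy to see on a ring. If $u$ occupies at most half of the ring, a point at the end of its support receives activity through at most half of the weight of $K$. The same inequality then gives $\kappa[u]\le1/2$.

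Let us now turn to bumps that are small compared with the network. We take a probability density $K(r)=k(|r|)$ on ${\mathbb R}^d$, where $k$ has a bounded continuous derivative on $[0,\infty)$ which is negative on $(0,\infty)$. On the torus we use its normalized restriction to $[-L,L]^d$. Let $\kappa_{\rm loc}$ be the supremum of the loads at which some $F$ retrieves within some fixed finite radius, for all large $L$. The least loss due to localization is then the factor $1/\kappa_{\rm loc}$.

\emph{(B) For every such connectivity,}
\begin{equation}
\tfrac14\le\kappa_{\rm loc}\le\tfrac12\quad(d=1),\qquad
\tfrac14\le\kappa_{\rm loc}\le T_2\quad(d=2),\qquad
\kappa_{\rm loc}=\tfrac14\quad(d\ge3), \label{main}
\end{equation}
\emph{where}
\begin{equation}
T_2=\max_{1/2\le R\le1}\left[(1-R)^2+\frac2{\pi^2}\int_{1-R}^Rr\arccos^2\!\left(\frac{r^2+R^2-1}{2rR}\right)dr\right]\approx0.270 . \label{T2}
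\end{equation}
\emph{The constant $1/2$ cannot be lowered. For Gaussian connectivity,}
\begin{equation}
\kappa_{\rm loc}=\max_{R>0}\frac{{\rm erf}^2(\sqrt2R)}{4\,{\rm erf}(R/\sqrt2)}\approx0.344\quad(d=1),\qquad
\kappa_{\rm loc}=\tfrac14\quad(d\ge2). \label{gauss}
\end{equation}
\emph{The lower bounds are reached or approached by binary units. Above the upper bounds, retrieval within any fixed radius fails for all $F$ once $L$ is large.} Decimal values, here and below, are numerical evaluations of the explicit formulas.

We first show that \emph{every compactly supported profile on ${\mathbb R}^d$ is radially nonincreasing about its center of mass}. The argument is an infinitesimal form of the continuous Steiner symmetrization of Carrillo, Hittmeir, Volzone and Yao \cite{Car19}, arranged so that $u$ may be discontinuous.

For each $t>0$ with $\{u>t\}$ of positive measure, let $\ell$ be the essential infimum of $m$ on that set. Up to null sets,
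\[
\{m>\ell\}\subset\{u>t\}\subset\{m\ge\ell\}.
\]
The function $m$ is $C^1$. Lines parallel to the first axis cut $\{m>\ell\}$ into bounded segments with $m=\ell$ at both ends, so $\partial_1m$ has mean zero on each segment. On the rest of $\{u>t\}$ we have $m=\ell$, hence $\partial_1m=0$ almost everywhere. We count each point there as a segment of length zero.

Choose $(X,t)$ uniformly under the graph of $u$, and let $Z$ be the first coordinate of the midpoint of the segment containing $X$. Then ${\mathbb E}[Z\,\partial_1m(X)]=0$. Since $\partial_1K$ is odd, an independent copy $(X',Z')$ gives
\begin{equation}
{\mathbb E}\left[(Z-Z')\,\partial_1K(X-X')\right]=0. \label{steiner}
\end{equation}
Given the two segments, $X-X'$ has a fixed transverse part $y$. Its first coordinate is a mixture of uniform laws on intervals centered at $\Delta=Z-Z'$. On an interval of half-length $b$ the mean of $\partial_1K$ is $[K(\Delta+b,y)-K(\Delta-b,y)]/2b$, or $\partial_1K(\Delta,y)$ if $b=0$. Its sign is strictly opposite to that of $\Delta$. Equation~(\ref{steiner}) therefore forces $Z$ to be constant. So $u$ is symmetric and nonincreasing on both sides of a hyperplane, which must contain the center of mass. The direction was arbitrary, and the claim follows. The same sign calculation shows that $m$ and $K*u^2$ decrease strictly with the distance from the center.

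Let $D_R$ be the ball of radius $R$ about the origin, and $e$ the first unit vector. The overlaps at the edge and at the center of a flat bump are
\[
m_{\rm e}(R)=\int_{D_R}K(x-Re)\,dx,\qquad m_{\rm c}(R)=\int_{D_R}K(x)\,dx .
\]
In one dimension the first is the quantity in Amari's condition for a bump \cite{Ama77}. We claim that
\begin{equation}
\sup_R\frac{m_{\rm e}(R)^2}{m_{\rm c}(R)}\ \le\ \kappa_{\rm loc}\ \le\ \sup_{R,\,u}\frac{(K*u)(Re)^2}{(K*u^2)(0)}, \label{sand}
\end{equation}
where $u\ge0$ runs over the radially nonincreasing $L^2$ functions supported in $D_R$.

For the upper bound, take profiles $u_L$ on growing tori, supported in a fixed ball, with $\kappa[u_L]$ tending to a positive limit. Since $\theta[u_L]$ is bounded, so is $K*u_L^2$. As $K>0$, the $u_L$ are bounded in $L^2$. Pass to the limit in the distribution of $(r,m_L(r),u_L(r))$ on bounded regions, as in the proof of (A1). This gives a compactly supported profile $u$ on ${\mathbb R}^d$ with $\kappa[u]\ge\lim\kappa[u_L]$. If the $u_L$ solve Eq.~(\ref{prof}) for a fixed regular $F$, so does $u$. Radial symmetry and (A1) now give the upper bound.

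For the lower bound we apply (A2) to binary units with any up state $U$. For later use we treat at the same time threshold-linear units, $F(x)=g\max(x,0)$, with $g>1$. Let $(u_L,\theta_L)$ be minimizers of ${\cal E}$ solving Eq.~(\ref{prof}) on growing tori. Comparison with a flat bump shows that ${\cal E}(u_L)\le-c$ for some $c>0$. In the threshold-linear case ${\cal E}(u_L)=-\theta_L/2$, so $\theta_L\ge2c$. In the binary case $\max m_L\ge2c$, so a ball of bounded radius holds a fixed amount of activity. Since $K>0$, $m_L$ is then bounded away from zero on a ball of volume $2/U$. That ball cannot be fully active, so $\theta_L$ is again bounded away from zero.

The $m_L$ are uniformly Lipschitz and have integral 1. Hence $\{m_L\ge\theta_L\}$ is covered by a bounded number of unit balls centered in it. Along a subsequence these fall into groups of bounded diameter and diverging mutual distance, and each group holds a fixed amount of activity. There can be only one group: moving one next to another would leave $\int\Phi(u_L)$ unchanged and lower ${\cal E}$. After translation, $u_L$ thus converges weakly along a subsequence to a compactly supported solution $u$ of Eq.~(\ref{prof}) on ${\mathbb R}^d$, with $m_L\to m$ locally uniformly and $\theta_L\to\theta$. Since $m$ is strictly radially decreasing, $\theta=\theta[u]$ and $\bar u_L\to u$ almost everywhere. Therefore
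\[
\theta_L^2/\max K*\bar u_L^2\to\kappa[u].
\]
If this solution $u$ is unique up to translation, (A2) applies for all large $L$ at every $\kappa<\kappa[u]$, within any radius larger than that of $u$. Together with the upper bound, this shows that \emph{the localized capacity of these units is then exactly $\kappa[u]$}. For binary units the solution is unique, being a flat bump of volume $1/U$. Varying $U$ proves Eq.~(\ref{sand}).

As $R\to\infty$, $m_{\rm e}\to1/2$ and $m_{\rm c}\to1$, which gives $\kappa_{\rm loc}\ge1/4$. For the upper bounds in Eq.~(\ref{main}), write $K$ as a mixture of uniform densities on centered balls. By the Cauchy--Schwarz inequality, a bound $(K*u)(Re)^2\le c\,(K*u^2)(0)$ survives mixing. After rescaling we may thus take $K$ uniform on $D_1$. Let $D'$ be the unit ball about $Re$.

Suppose first that $R\ge1$. For $r\le R$, the ball $D'$ lies in $\{x_1\ge0\}$ and $D_r$ lies in $\{x_1\le R\}$. Hence $|D'\cap D_r|\le\frac12\min(|D_r|,|D_1|)$. Summing over the level sets of $u$,
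\[
(K*u)(Re)\le\tfrac12(K*u)(0)\le\tfrac12[(K*u^2)(0)]^{1/2},
\]
and the ratio is at most $1/4$.

Suppose next that $R<1$, and let $f(r)$ be the fraction of the sphere $|x|=r$ that lies in $D'$. Then $(K*u)(Re)=|D_1|^{-1}\int uf$ and $(K*u^2)(0)=|D_1|^{-1}\int u^2$. The ratio is at most
\[
T(R)=\frac1{|D_1|}\int_{D_R}f^2\le R^d .
\]
For $d=1$ and $R\ge1/2$ one has $T=3/4-R/2$, so $T\le1/2$ for all $R$. For $d=2$ the maximum of $T$ is Eq.~(\ref{T2}). For $d\ge3$ and $R\le5/8$ we have $T\le125/512<1/4$.

It remains to treat $d\ge3$ and $5/8<R<1$. Let $q(h)$ be the fraction of $D_1$ with $x_1>h$. The first coordinate has density proportional to $(1-x_1^2)^{(d-1)/2}$, so $q(h)$ decreases with $d$, and $q(h)\le(1-h)^2(2+h)/4$. We use $f^2\le f/2+(f-\frac12)_+$. The set $D_R\cap D'$ lies in the intersection of two unit balls whose centers are at distance 1, so $\int_{D_R}f\le2q(\frac12)|D_1|$. Also, $f>1/2$ exactly inside the ball of radius $\sqrt{1-R^2}$. The half $x_1\ge0$ of this ball lies in $D'$, and its other half contains $D'\cap\{x_1<0\}$. Hence $\int(f-\frac12)_+=q(R)|D_1|$, and
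\[
T(R)\le q(\tfrac12)+q(\tfrac58)\le\frac{320+189}{2048}<\frac14 .
\]
This proves Eq.~(\ref{main}). When $K$ approaches the uniform density on $D_1$, the ratio $m_{\rm e}^2/m_{\rm c}$ tends to $1/2$ for $d=1$ and $R=1/2$, so that constant is sharp. For $d=2$ and $R=0.55$ it tends to about $0.266$, within two percent of $T_2$.

For particular connectivities the two sides of Eq.~(\ref{sand}) coincide. Let $\bar K(r)$ be the mean of $K(x-Re)$ over the sphere $|x|=r$, and suppose that $\bar K/K$ is nondecreasing on $[0,R]$. Denote by ${\mathbb E}_R$ the mean over $D_R$ with density $K/m_{\rm c}$. Since $u$ is nonincreasing, Chebyshev's integral inequality gives
\[
(K*u)(Re)=m_{\rm c}\,{\mathbb E}_R[u\bar K/K]\le m_{\rm e}\,{\mathbb E}_R[u]\le m_{\rm e}\left[(K*u^2)(0)/m_{\rm c}\right]^{1/2}.
\]
Flat bumps are then optimal. For a Gaussian of unit width, $\bar K/K$ is $e^{-R^2/2}$ times the spherical mean of $\cosh(Rx_1)$, which increases with $r$. This gives Eq.~(\ref{gauss}) for $d=1$, with the maximum near $R=0.8$.

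For $d=2$, put $z=R^2$, $w=e^{-z/2}$ and $Y=e^{-z}I_0(z)$, where $I_0$ is the modified Bessel function. Polar coordinates give $m_{\rm c}=1-w$ and $m_{\rm e}=(1-Y)/2$. We must show that $1-Y\le\sqrt{1-w}$. If $z^2\le1-w$, this follows from $1-Y\le1-e^{-z}\le z$. Otherwise we use $I_0(z)\ge\cosh(z/2)+z^2/8$, which holds term by term, and obtain
\[
Y\ge\frac{w+w^3}2+\frac{w^2(1-w)}8=\frac w2+\frac{w^2}8+\frac{3w^3}8\ge1-\sqrt{1-w}.
\]
The last step holds because the series of $1-\sqrt{1-w}$ begins with $w/2+w^2/8$ and has positive coefficients of sum 1. This completes the proof of (B).

The connectivity $K(r)=e^{-|r|}/2$ on a long ring allows an exact comparison between types of unit. Here $\bar K/K=e^{-R}(1+e^{2r})/2$ is increasing, so binary units are again optimal, with
\begin{equation}
\kappa_{\rm loc}=\max_R\frac{(1-e^{-2R})^2}{4(1-e^{-R})}=\frac8{27}.
\end{equation}
For threshold-linear units with $g>1$, a compactly supported solution of Eq.~(\ref{prof}) is, after translation, even and decreasing on its support $[-R,R]$. It satisfies $m-m''=u$, with $m=\theta$ and $m'=-\theta$ at $r=R$. These conditions have the single solution
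\[
u=\frac{g\theta}{\omega^2}\left(1+\sqrt g\cos\omega r\right),\qquad
\omega=\sqrt{g-1},\qquad R=\frac{\pi-\arctan\omega}{\omega},
\]
with $\theta$ fixed by $\int u=1$. Since $(K*u^2)(0)=\int_0^Re^{-r}u^2\,dr$, the localized capacity at gain $g$ is exactly
\begin{equation}
\kappa_{TL}(g)=\left(1-\frac1g\right)^2\left[1+\frac2{\sqrt g}+\frac{g(2g-1)-2(g-1)^2e^{-R}}{4g-3}\right]^{-1}.
\end{equation}
Its maximum is about $0.183$, near $g=9.5$. Threshold-linear units thus lose a factor of about 5.5 where binary units lose $27/8$.

These results show that, with sparse coding and uniform inhibition, the unavoidable cost of localization is geometric. At the edge of a wide bump the signal is halved, while the center receives the full crosstalk, and this costs a factor of 4. On a ring a narrow bump can halve the variance of the crosstalk as well, which brings the factor down to 2 at best. From three dimensions on, a narrow bump loses too much signal for this to help. The optimal values depend neither on the fraction of the network that stays silent nor on $\gamma$, which controls the abundance of short loops. Of the two causes of loss discussed in \cite{Rou04}, only the non-uniform profile therefore survives in the sparse limit.

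The Gaussian factor $1/0.344\approx2.91$ falls in the range reported in \cite{Rou05}. That calculation used $a=0.2$, a fixed gain, and the disappearance of the overlap as its criterion, so the two numbers measure different things. We have not treated finite $a$, asymmetric connections or basins of attraction, and for a general connectivity in one or two dimensions we have only the bounds of Eqs.~(\ref{main}) and (\ref{sand}). On a sheet, the case closest to the cortex, these bounds are already narrow: for every connectivity in our class, the best units retain between 25 and about 27 percent of the classical capacity.

\end{document}
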